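\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\bd}{\operatorname{bd}}

\begin{document}

\title{Tilings and the High-SNR Capacity of Real Constellations under Worst-Case Known Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transmission with a fixed real $M$-point constellation is considered over the AWGN channel with noise variance $\sigma^2$ and i.i.d. discrete interference known causally at the transmitter. The gap $L(\sigma)$ between $\log M$ and the capacity under the worst interference distribution is shown to depend on the arithmetic of the constellation. As $\sigma\to0$, the gap vanishes if and only if the constellation tiles the line by translations. Its limit is always below one nat, and no smaller constant serves for all $M$. The gap is $O(\sigma)$ if and only if the constellation is a scaled and shifted tile of the integers, and then the limit of $L(\sigma)/\sigma$ is found. For prime $M$, the gap of every constellation at every SNR is determined up to factors that depend only on $M$. For almost every constellation, the gap is $\sigma^{1/(M-1)+o(1)}$ if $M$ is prime, and for general $M$ the exponent lies between $1/(M-1)$ and $O(\log^2M/M)$. With non-causal knowledge the arithmetic disappears from the leading term: the worst-case gap is $(2\pi^2+o(1))\sigma^2/d^2$ for every real constellation with minimum distance $d$.
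\end{abstract}

\section{Introduction}
A transmitter that knows the interference can often make it harmless. Costa \cite{Costa} proved that Gaussian interference known non-causally leaves the capacity of the power-limited additive white Gaussian noise (AWGN) channel unchanged. Erez, Shamai and Zamir \cite{ESZ} extended this to arbitrary interference. They also showed that with causal knowledge the worst interference costs $0.254$ bit at high SNR. In these results the input ranges over a continuum, so the transmitter can move the noiseless output to any nearby target.

The underlying capacity formulas are due to Shannon \cite{Shannon} and to Gel'fand and Pinsker \cite{GP}. For an i.i.d. state $S$ known causally, the capacity is
\begin{equation}\label{shannon}
C=\max I(T;Y),
\end{equation}
where $T$, the input of the \emph{associated} channel, is a random map from states to channel inputs that is independent of $S$. For a state known non-causally, it is
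\begin{equation}\label{gp}
C_{\rm nc}=\sup\,[I(U;Y)-I(U;S)],
\end{equation}
where the supremum is over the conditional laws of an auxiliary variable $U$ and the input $X$ given $S$.

Farmanbar and Khandani \cite{FK} studied the case where the input is confined to a fixed real constellation of $M$ points. They proved that, without noise, equally spaced points carry $\log M$ under any discrete interference known causally, and they observed that $\{0,1,2,4\}$ does not. This leaves three questions. Which constellations can cancel every interference? How much can the others lose? What remains of the cancellation when noise is present? Modulators for binary signaling with binary interference were optimized in \cite{DLS}, and space-filling constellations have long been used with Tomlinson--Harashima precoders \cite{Wei}. We know of no earlier answer to these questions that covers all codes and all interference distributions.

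We study the gap $L(\sigma)$ between $\log M$ and the causal capacity under the worst discrete interference. The worst case is taken separately at each noise level $\sigma$, with no bound on the number of interference levels. Three ternary constellations illustrate the results. As $\sigma\to0$,
\[
\begin{array}{ll}
\{0,1,2\}: & L(\sigma)\sim 2\kappa\sigma,\quad \kappa\approx0.903,\\
\{0,1,\sqrt2\}: & L(\sigma)=\Theta(\sqrt\sigma),\\
\{0,1,3\}: & L(\sigma)\ \mbox{tends to a positive limit.}
\end{array}
\]
With non-causal knowledge, all three gaps are of order $\sigma^2$. Without interference, they are exponentially small in $1/\sigma^2$. Slow convergence is the typical causal behavior: for almost every $M$-point constellation the gap tends to zero, but no faster than $\sigma^{O(\log^2M/M)}$. Sensitivity to arithmetic is familiar in interference networks \cite{EO}. Here it occurs with one transmitter and one receiver.

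Our converses turn a good code into an approximate tiling of the line with few boundary points. We then prove quantitative counterparts of two facts about exact tilings: the dilation property of Tijdeman \cite{Tijdeman} and Szegedy \cite{Szegedy}, and the rationality of measurable tilings in one dimension \cite{LW,GGRT}. Other borrowed ideas are credited where they are used.

Section \ref{model} defines the model and reduces it to periodic precoders. Section \ref{nf} treats the noise-free channel and the limit of the gap. Section \ref{pack} relates precoders to packings of the line, and Section \ref{high} uses this relation to find how fast the gap decays. Non-causal knowledge is treated in Section \ref{nc}. Section \ref{conclude} lists what remains open.

\section{The Channel Model}\label{model}
The channel is
\begin{equation}
Y=X+S+N,
\end{equation}
where $X$ belongs to a set $\X\subset\mathbb{R}$ of $M\ge2$ points with minimum distance $d$. There is no other input constraint. The noise $N$ is Gaussian with mean zero, variance $\sigma^2$ and density $f_N$. The interference is i.i.d. with a finitely supported distribution $P_S$. Logarithms are natural. The worst-case gaps are
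\begin{equation}
L(\sigma)=\log M-\inf_{P_S}C,\qquad L_{\rm nc}(\sigma)=\log M-\inf_{P_S}C_{\rm nc}.
\end{equation}
Since the receiver can add noise, $L(\sigma)\ge L(0)\ge0$. Shifting $\X$ changes nothing, so we assume $0\in\X$. The additive group $\Gamma$ generated by $\X$ is isomorphic to $\mathbb{Z}^r$ for some $1\le r\le M-1$. We call $r$ the \emph{rank} of $\X$.

We write $\langle g\rangle$ for the mean of a periodic function over a period, and $\langle A\rangle=\langle1_A\rangle$ for the density of a periodic set. The distance from a real $z$ to the nearest integer is $\|z\|$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We put $\eta(v)=-v\log v$ and $e(z)=\exp(2\pi iz)$. The notation $a\lesssim b$ means that $a\le cb$ for a constant $c$ depending only on $M$.

A \emph{precoder} is a measurable periodic map $t:\mathbb{R}\to\X$. With it we associate
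\begin{equation}
\rho(y)=|\{x\in\X: t(y-x)=x\}|,\qquad v=\frac{\rho*f_N}{M},\qquad \ell(t)=M\langle\eta(v)\rangle .
\end{equation}
Thus $\rho(y)$ counts the interference values that $t$ moves to $y$. We have $\langle\rho\rangle=1$, $0<v<1$, and $\log M-\ell(t)=\langle Mv\log(Mv)\rangle$. The next lemma is the finite-constellation version of the worst-case formula in \cite{ESZ}.

\begin{lemma}\label{formula}
For $\sigma>0$, $L(\sigma)=\inf_t\ell(t)$.
\end{lemma}
\begin{IEEEproof}
Let $t$ have period $p$. For any $P_S$, send $X=t(S-Z)$, where $Z$ is uniform on $[0,p)$ and independent of $S$. Each value of $Z$ selects an input of the associated channel. The variable $(Y-Z)\bmod p$ has density $Mv/p$ under the joint law of $(Z,Y)$, and it is uniform under the product of the marginals. Data processing for divergence gives $C\ge I(Z;Y)\ge\log M-\ell(t)$.

For the converse, let $S$ be uniform on $\{0,1/n,\ldots,n-1/n\}$. Let $W$ be uniform on $[0,1/n)$ and independent of all other variables, and put $\tilde S=S+W$ and $\tilde Y=Y+W$. The following estimates hold as $n\to\infty$, uniformly in $(U,X)$. Since $X$ is bounded, $E|\lfloor Y/n\rfloor|\to0$. Hence $h(Y)\le\log n+H(\lfloor Y/n\rfloor)=\log n+o(1)$. Also,
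\[
h(\tilde Y|U)-h(Y|U)=I(W;\tilde Y|U)\le I(W;W+N)=o(1),
\]
and $I(U;S)=\log n-h(\tilde S|U)$. Therefore
\begin{equation}\label{conv}
I(U;Y)-I(U;S)\le h(\tilde S|U)-h(\tilde Y|U)+o(1).
\end{equation}
In the causal case take $U=T$, so that $h(\tilde S|U)=\log n$. Each value of $T$ defines a precoder $t$ of period $n$ with $X=t(\tilde S)$. Reduction modulo $n$ does not increase differential entropy, so the conditional entropy of $\tilde Y$ given this value is at least $\log n-\log M+\ell(t)$. Substitution in (\ref{conv}) completes the proof.
\end{IEEEproof}

The first half of the proof uses the same precoder for every $P_S$. The second half shows that the worst case is approached by equiprobable, equally spaced interference levels.

\section{The Noise-Free Channel}\label{nf}
We call $\X$ a \emph{tile} if some set $B\subset\mathbb{R}$ contains exactly one point of $s+\X$ for every real $s$. Equivalently, the translates $\X-b$, $b\in B$, partition the line. The set $B$ need not be measurable. Arithmetic progressions are tiles, and so are $\{0,1,5\}$ and $\{0,1,\sqrt2\}$. The sets $\{0,1,3\}$ and $\{0,1,2,4\}$ are not \cite{Axenovich}.

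A zero-error scheme that sends $M$ messages in one channel use, whatever the interference, is an $M$-coloring of the line in which every translate of $\X$ receives all colors. Such colorings exist exactly for tiles \cite[Thm.~14]{Axenovich}. The next theorem shows that block coding does not enlarge this class, and that the noise-free gap is the true high-SNR limit.

\begin{theorem}\label{limit}
For every constellation, $\lim_{\sigma\to0}L(\sigma)=L(0)$. Moreover, $L(0)=0$ if and only if $\X$ is a tile.
\end{theorem}
\begin{IEEEproof}
Let $\gamma_1,\ldots,\gamma_r$ be a basis of $\Gamma$. For a large integer $K$, put $n=K^r$ and $F=\{\sum k_i\gamma_i: k_i\in\{0,\ldots,K-1\}\}$. The homomorphism $\psi:\Gamma\to\mathbb{Z}_n$ with $\psi(\gamma_i)=K^{i-1}$ is a bijection on $F$. Consider the noise-free channel with $S$ uniform on $F$. Its capacity is at least $\log M-L(0)$, and $H(Y)\le\log|F+\X|=\log n+o(1)$ as $K\to\infty$. Take an input of the associated channel with the least output entropy, and apply $\psi$ to the state and the output. This gives a map $g:\mathbb{Z}_n\to\X$ such that, for $J$ uniform on $\mathbb{Z}_n$,
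\begin{equation}\label{cyc}
\log n-H\big(J+\psi(g(J))\big)\ge\log M-L(0)-o(1).
\end{equation}

Fix $K$. By Kronecker's theorem, there is $\xi>0$ for which $\|\xi x-\psi(x)/n\|$ is as small as we wish for all $x\in\X$. Let $t(s)=g(\lfloor n\xi s\rfloor\bmod n)$. Outside a set of arbitrarily small density,
\[
\rho(y)=n\Pr\{J+\psi(g(J))\equiv\lfloor n\xi y\rfloor\pmod n\}.
\]
So $\langle\rho\log\rho\rangle$ is arbitrarily close to the left side of (\ref{cyc}). For fixed $t$, $\log M-\ell(t)\to\langle\rho\log\rho\rangle$ as $\sigma\to0$. Lemma \ref{formula} now gives $\limsup L(\sigma)\le L(0)$, which proves the first claim.

Suppose that $\X$ is a tile. The sets $B-x'$, $x'\in\X$, are disjoint, and each meets every $s+\X$. The transmitter sends message $x'$ by placing the output in $B-x'$. Thus $L(0)=0$.

Conversely, suppose that $L(0)=0$, and let $S$ be uniform on any finite set $F$. An optimal $T$ satisfies
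\[
\log M=I(T;Y)=H(X|S)-I(T;S|Y).
\]
So $X$ is uniform given $S$, and $T-Y-S$ is a Markov chain. Fix a value $t$ of $T$ with positive probability, and let $B_F=\{s+t(s):s\in F\}$. If $s\in F$, $x\in\X$ and $y=s+x\in B_F$, then both $\Pr\{T=t,Y=y\}$ and $\Pr\{S=s,Y=y\}$ are positive. By the Markov property, $\Pr\{T=t,S=s,Y=y\}>0$, so $x=t(s)$. Hence $B_F$ meets $s+\X$ exactly once for each $s\in F$. Compactness of $\{0,1\}^{\mathbb{R}}$ gives one set that does so for all real $s$.
\end{IEEEproof}

The loss of a constellation that does not tile is bounded independently of its size. The upper bound below uses the exponential race of Li and El Gamal \cite{LEG}, and the same constant appears in minimum-entropy set cover \cite{CFJ}. For sharpness we use random sets, as in the study of coverings by translates \cite{BJR}.

\begin{theorem}\label{onenat}
Every constellation satisfies $L(0)\le1-1/M$. The supremum of $L(0)$ over integer constellations of all sizes is one nat.
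\end{theorem}
\begin{IEEEproof}
Attach independent unit-rate exponential variables $E_y$ to the finitely many possible outputs. Let $T$ choose the point $y\in s+\X$ with the least $E_y$. Under the joint law of $((E_y)_y,Y)$, the variable $E_Y$ is exponential with rate $M$. Under the product of the marginals, it has rate one. So $I(T;Y)$ is at least the divergence between these two exponential laws, which is $\log M-1+1/M$.

For sharpness, fix a small $\delta>0$, let $m$ be large, and put $n=\lfloor m^{3/2}\rfloor$. Let $\X$ be the set of values of $m$ independent uniform draws from $\{0,\ldots,n-1\}$. Then $M/m\to1$ in probability. For $D\subset\{0,\ldots,2n-1\}$ with $|D|\le n/(\delta^2m)$, let $c(D)$ count the $s\in\{0,\ldots,n-1\}$ for which $s+\X$ meets $D$. Changing one draw changes $c(D)$ by at most $|D|$. By McDiarmid's inequality \cite{McD}, $c(D)$ exceeds its mean by $\delta n$ with probability at most $\exp(-2\delta^6m)$. There are only $\exp(O(\sqrt m\log m))$ such sets $D$. We may therefore fix $\X$, with $M/m$ close to one, so that all of them satisfy
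\begin{equation}\label{cover}
c(D)\le\delta n+\sum_{s=0}^{n-1}\psi\Big(\frac{|D\cap[s,s+n)|}{n}\Big),\qquad \psi(b)=1-(1-b)^m .
\end{equation}

Let $B\subset\mathbb{R}$ be periodic with density $b\le1/(\delta M)$. For $y$ uniform over a period, consider $D=\{j:0\le j<2n,\ y+j\in B\}$. By Markov's inequality, $D$ violates the size bound with probability at most $3\delta$. Averaging (\ref{cover}) and using the concavity of $\psi$, we get for large $m$
\[
\langle B-\X\rangle\le\psi(b)+4\delta\le1-\exp(-Mb)+5\delta .
\]
For any precoder and any $\theta\in[\delta,1]$, this applies to $B=\{\rho>\theta M\}$. The interference values that are moved into $B$ lie in $B-\X$, so $\langle\rho1_B\rangle\le\langle B-\X\rangle$. Hence
\[
\langle(\rho-\theta M)_+\rangle\le\max_{\lambda\ge0}\,[1-\exp(-\lambda)-\theta\lambda]+5\delta=1-\theta+\theta\log\theta+5\delta .
\]
For $0\le\rho\le M$ we have the identity
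\[
\rho\log\frac M\rho=\int_0^1\big[(1-\theta)\rho-(\rho-\theta M)_+\big]\frac{d\theta}{\theta},
\]
whose integrand is nonnegative. By the concavity of $\eta$, it follows that
\[
\ell(t)\ge\Big\langle\rho\log\frac M\rho\Big\rangle\ge\int_\delta^1\Big(-\log\theta-\frac{5\delta}\theta\Big)d\theta .
\]
By Lemma \ref{formula} and Theorem \ref{limit}, the last integral is a lower bound on $L(0)$. It tends to one as $\delta\to0$.
\end{IEEEproof}

\section{Precoders and Packings}\label{pack}
In the presence of noise, a tiling is useful only if its pieces are wide enough for the receiver to tell them apart. We call a measurable periodic set $A$ a \emph{packing} if the sets $A-x$, $x\in\X$, are disjoint. Its \emph{defect} $\df(A)=1-M\langle A\rangle$ is the density that these sets leave uncovered. For any periodic set, $\bd(A)$ denotes the number of boundary points per unit length, which may be infinite. Note that
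\begin{equation}\label{shift}
\langle A\,\triangle\,(A+h)\rangle\le|h|\bd(A),\qquad h\ne0 .
\end{equation}

\begin{lemma}\label{level}
Let $t$ be a precoder, and put $B=\{\rho=M\}$ and $A_\theta=\{v>\theta\}$ for $0<\theta<1$. Then $B$ is a packing, and
\begin{equation}\label{close}
\df(B)\le M\ell(t),\qquad \langle A_\theta\triangle B\rangle\le\frac{2\ell(t)}{\min(\theta,1-\theta)} .
\end{equation}
Furthermore,
\begin{equation}\label{coarea}
\ell(t)\ge M\sigma\int_0^1\frac{\eta(\theta)}{\varphi(\Phi^{-1}(\theta))}\,\bd(A_\theta)\,d\theta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $t=x$ on $B-x$, so $B$ is a packing. Let $v_0=\rho/M$. The Fourier transform of $f_N$ takes values in $[0,1]$, so $\langle v^2\rangle\le\langle vv_0\rangle\le\langle v_0^2\rangle$. Since $\eta(v)\ge v(1-v)$,
\[
\langle v_0(1-v_0)\rangle\le\langle v_0(1-v)\rangle=\langle v(1-v_0)\rangle\le\langle v(1-v)\rangle\le\ell(t)/M .
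\]
Now $0\le v_0-1_B\le Mv_0(1-v_0)$ and $|v-v_0|\le v(1-v_0)+v_0(1-v)$. Thus $\langle v_0-1_B\rangle\le\ell(t)$ and $\langle|v-1_B|\rangle\le2\ell(t)$. These imply (\ref{close}).

For (\ref{coarea}) we use a device from the theory of phase transitions \cite{Modica}. With $Z$ standard normal, $v(y)=E[v_0(y+\sigma Z)]$ and $\sigma v'(y)=E[Zv_0(y+\sigma Z)]$. Among $[0,1]$-valued functions of $Z$ with a given mean, indicators of half-lines have the extreme correlations with $Z$. Hence $\sigma|v'|\le\varphi(\Phi^{-1}(v))$, and
\[
\ell(t)\ge M\sigma\big\langle|v'|\,\eta(v)/\varphi(\Phi^{-1}(v))\big\rangle .
\]
Change variables to $\theta=v(y)$, counting multiplicities. Every boundary point of $A_\theta$ solves $v=\theta$, so (\ref{coarea}) follows.
\end{IEEEproof}

\begin{theorem}\label{geom}
For every constellation and every $\sigma>0$,
\[
L(\sigma)\ \lesssim\ \inf_{A\ {\rm packing}}\big[\df(A)+\sigma\bd(A)\big]\ \lesssim\ L(\sigma).
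\]
\end{theorem}
\begin{IEEEproof}
Given a packing $A$, let $t=x$ on $A-x$, and let $t=0$ on the uncovered set $E$. Then $\rho=M1_A+1_E$ has at most $(M+1)\bd(A)$ jumps per unit length. If $y\notin E$ is at distance $z\sigma$ from the nearest jump, then $\min(v,1-v)\le2\Phi(-z)$ at $y$. Therefore
\begin{equation}\label{tail}
\eta(v(y))\le\sqrt{\min(v(y),1-v(y))}\le\exp(-z^2/4).
\end{equation}
Averaging over $y$ gives $\ell(t)\lesssim\df(A)+\sigma\bd(A)$.

Conversely, let $t$ be any precoder. By (\ref{coarea}), some $\theta\in[1/3,2/3]$ has $\sigma\bd(A_\theta)\lesssim\ell(t)$. The set
\[
A=A_\theta\setminus\bigcup_{x\ne x'}(A_\theta+x-x')
\]
is a packing, and $\bd(A)\le M^2\bd(A_\theta)$. The same operation leaves the packing $B$ unchanged, so $\langle A\triangle B\rangle\le M^2\langle A_\theta\triangle B\rangle$. By (\ref{close}), $\df(A)\lesssim\ell(t)$. Lemma \ref{formula} completes the proof.
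\end{IEEEproof}

We next describe the spectrum of a good packing. Let $A$ be a packing with
\begin{equation}\label{eps}
\epsilon=\df(A)+\sigma\bd(A)\le1/2 .
\end{equation}
Expand $1_A(y)=\sum_\xi a_\xi e(\xi y)$ in its Fourier series, and let $\mu$ be the measure with mass $|a_\xi|^2$ at each $\xi\ne0$. Its total mass is $\langle A\rangle(1-\langle A\rangle)$, which lies in $[1/(4M),1]$. For integers $k\ge1$, put
\[
F_k(y)=\sum_{x\in\X}1_A(y+kx),\qquad \epsilon_k=\langle\{F_k\ne1\}\rangle,\qquad P(\xi)=\sum_{x\in\X}e(\xi x).
\]
Then $\epsilon_1=\df(A)\le\epsilon$. We say that $\xi$ is \emph{$(k,\delta)$-paired} if every $x\in\X$ has a partner $x'\in\X\setminus\{x\}$ with $\|Mk\xi(x-x')\|\le\delta$.

\begin{lemma}\label{spec}
For all $\Xi,\delta>0$ and all integers $k\ge1$:
\begin{enumerate}
\item[(a)] $\mu\{|\xi|\ge\Xi\}\le\epsilon/(\sigma\Xi)$.
\item[(b)] $\int|P(k\xi)|^2d\mu\le M^2\epsilon_k$.
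\item[(c)] $\epsilon_{qk}\le2M^{q-1}\epsilon_k$ for every prime $q$ that does not divide $M$.
\item[(d)] $\mu\{\xi\mbox{ is not $(k,\delta)$-paired}\}\lesssim\delta^{-2(M-1)}\epsilon_k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By Parseval's identity,
\begin{equation}\label{omega}
\omega(h):=\langle A\triangle(A+h)\rangle=2\int(1-\cos2\pi\xi h)\,d\mu .
\end{equation}
If $|\xi|\ge\Xi$, the mean of $1-\cos2\pi\xi h$ over $h\in[0,1/\Xi]$ is at least $1/2$. Together with (\ref{shift}), this gives (a). The integral in (b) is the variance of $F_k$, which is at most $\langle(F_k-1)^2\rangle\le M^2\epsilon_k$.

Part (c) is a quantitative form of the dilation argument of \cite{Tijdeman,Szegedy}. Modulo a prime $q$, the $q$th power of a sum of shift operators equals the sum of their $q$th powers. So for every prime $q$,
\begin{equation}\label{frob}
F_{qk}(y)\equiv\sum_{x_1,\ldots,x_{q-1}\in\X}F_k\big(y+k(x_1+\cdots+x_{q-1})\big)\pmod q .
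\end{equation}
Outside a set of density at most $M^{q-1}\epsilon_k$, the right side equals $M^{q-1}$. If $q$ does not divide $M$, then $F_{qk}\ne0$ there. Since $\langle F_{qk}\rangle=M\langle A\rangle\le1$, the density of $\{F_{qk}\ge2\}$ is at most that of $\{F_{qk}=0\}$. This proves (c).

For (d), put $z_x=e(Mk\xi x)$. Fix $x$ and write $\prod_{x'\ne x}(z-z_{x'})=\sum_{j=0}^{M-1}c_jz^j$, where $|c_j|\le2^M$. Then
\[
\sum_{j=0}^{M-1}c_jP\big((1+jM)k\xi\big)=e(k\xi x)\prod_{x'\ne x}(z_x-z_{x'}).
\]
If $x$ has no partner, the right side has modulus at least $\delta^{M-1}$. Applying (c) to the prime factors of $1+jM$ gives $\epsilon_{(1+jM)k}\lesssim\epsilon_k$ for $j<M$. Now use (b), Markov's inequality, and a union bound over $x$.
\end{IEEEproof}

\section{The Gap at High SNR}\label{high}

\subsection{Tiles of the Integers}
Let $\X\subset\mathbb{Z}$ be a tile with least point $0$ and greatest point $D$. Its tilings of $\mathbb{Z}$ correspond to the binary sequences $(b_n)$ with
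\begin{equation}\label{rec}
\sum_{x\in\X}b_{n+x}=1 .
\end{equation}
We recall the pigeonhole argument of \cite{Newman}. By (\ref{rec}), any $D$ consecutive terms determine both the next term and the previous one. Among $2^D+1$ consecutive blocks of length $D$, two coincide. So every solution is periodic, with period at most $2^D$. For the same reason, if $R\ge2^D+D$ and a word $b_0,\ldots,b_R$ satisfies (\ref{rec}) for $0\le n\le R-D$, then it is part of a periodic solution. Among the finitely many solutions, let $\tau(\X)$ be the least density of indices with $b_n\ne b_{n+1}$. Put
\[
\kappa=\int_{-\infty}^{\infty}\eta(\Phi(z))\,dz\approx0.903 .
\]

\begin{theorem}\label{first}
If $\X=a+g\X_0$ with $g>0$ and $\X_0\subset\mathbb{Z}$ a tile, then
\[
\lim_{\sigma\to0}\frac{L(\sigma)}{\sigma}=\frac{\kappa M\tau(\X_0)}{g}.
\]
For every other constellation, $L(\sigma)/\sigma\to\infty$.
\end{theorem}
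\begin{IEEEproof}
We separate two cases according to the rank.

\textit{Case 1}: $r=1$. After shifting and scaling, $\X\subset\mathbb{Z}$ with least point $0$. If $\X$ is not a tile, the claim follows from Theorem \ref{limit}. Otherwise, take a solution of (\ref{rec}) that attains $\tau=\tau(\X)$, and let $A$ be the union of the intervals $[n,n+1)$ with $b_n=1$. This is a packing with $\df(A)=0$ and $\bd(A)=\tau$, and its precoder has $\rho=M1_A$. At signed distance $z\sigma$ from a boundary point, $v$ tends to $\Phi(\pm z)$. By (\ref{tail}) and dominated convergence, $\ell(t)/\sigma\to\kappa M\tau$.

For the lower bound, take precoders with $\ell(t)\le L(\sigma)+\sigma^2$, and let $B$ and $A_\theta$ be as in Lemma \ref{level}. Then $\df(B)\to0$. Fix $R\ge2^D+D$. For $y$ outside a set of density at most $R\df(B)$, the word $b_n=1_B(y+n)$, $0\le n\le R$, satisfies (\ref{rec}). It then has at least $\tau(R-2^D)$ changes of value. Averaging over $y$, and then taking $R$ large, gives $\liminf\langle B\triangle(B+1)\rangle\ge\tau$. By (\ref{shift}) and (\ref{close}), $\liminf\bd(A_\theta)\ge\tau$ for every $\theta$. The weight in (\ref{coarea}) has integral $\kappa$, so Fatou's lemma yields $\liminf L(\sigma)/\sigma\ge\kappa M\tau$.

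\textit{Case 2}: $r\ge2$. Choose a $\mathbb{Q}$-linear map from the rational span of $\X$ onto $\mathbb{Q}^2$ that is injective on $\X$. The image of $\X$ contains $0$ and spans the plane, so its convex hull is a nondegenerate polygon. Let $x_1,x_2,x_3\in\X$ be mapped to three consecutive vertices. The line through the middle vertex, parallel to the chord between the other two, meets the polygon only at that vertex. Consequently, with $h=x_1-x_3$,
\begin{equation}\label{irr}
(x_2-x)/h\ \mbox{ is irrational for every }x\in\X\setminus\{x_2\}.
\end{equation}

Suppose that $L(\sigma)/\sigma$ stays bounded along a sequence $\sigma\to0$. Theorem \ref{geom} gives packings for which $\epsilon\le K\sigma$ in (\ref{eps}), with $K$ fixed. Fix $\delta>0$ and an integer $n\ge M^2/\delta$. For $k=1+jM$ with $0\le j<n$, Lemma \ref{spec}(c) gives
\[
0\le\langle A\rangle^2+\int e(k\xi h)\,d\mu=\big\langle(A-kx_1)\cap(A-kx_3)\big\rangle\le\epsilon_k\to0 .
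\]
If $\|M\xi h\|>\delta$, the mean of $e(k\xi h)$ over these $k$ has modulus at most $1/(2n\delta)\le1/(2M^2)$. Since $\langle A\rangle\to1/M$, we obtain
\[
\mu\{\|M\xi h\|\le\delta\}\ge\frac1{2M^2}-o(1).
\]
By Lemma \ref{spec}, the frequencies with $|\xi|\ge4KM^2$ have mass at most $1/(4M^2)$. Those that have $|P(\xi)|>1$ or are not $(1,\delta)$-paired have mass $o(1)$. So there is a $(1,\delta)$-paired $\xi_\delta$ with
\[
|\xi_\delta|\le4KM^2,\qquad |P(\xi_\delta)|\le1,\qquad \|M\xi_\delta h\|\le\delta .
\]
Let $\xi$ be a limit point of $\xi_\delta$ as $\delta\to0$. It is nonzero because $P(0)=M$. Both $M\xi h$ and $M\xi(x_2-x)$ are integers for some $x\ne x_2$. This contradicts (\ref{irr}).
\end{IEEEproof}

For equally spaced points, $\tau=2/M$, and so $L(\sigma)\sim2\kappa\sigma/d$. In general, the ones in a solution of (\ref{rec}) for $\X_0$ have density $1/M$ and come in runs of length at most $d/g$. The limit in Theorem \ref{first} is therefore never below $2\kappa/d$. Equal spacing uniquely maximizes $d$ for a given $M$ and a given variance of the points. Under that normalization it is the only spacing that minimizes the limit.

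\subsection{Constellations of Prime Size}
A modulo precoder with modulus $1/|\xi|$ works well when the points $\xi x$ are nearly equally spaced modulo one. To measure this, define
\[
\Delta(\xi)=\min\max_{0\le j<M}\Big\|\xi(x_j-x_0)-\frac jM\Big\|,\qquad \Omega(\sigma)=\inf_{\xi\in\mathbb{R}}\big[\Delta(\xi)+\sigma|\xi|\big],
\]
where the minimum is over all labelings $x_0,\ldots,x_{M-1}$ of $\X$. For prime $M$, no code reduces the gap of these precoders by more than a constant factor.

\begin{theorem}\label{prime}
For every constellation and every $\sigma>0$, $L(\sigma)\lesssim\Omega(\sigma)$. If $M$ is prime, then also $\Omega(\sigma)\lesssim L(\sigma)$.
\end{theorem}
\begin{IEEEproof}
Let $\delta=\Delta(\xi)$. If $\delta<1/(2M)$, then $\xi\ne0$, and
\[
A=\{y:\ \xi y\bmod1\in(\delta,1/M-\delta)\}
\]
is a packing with $\df(A)=2M\delta$ and $\bd(A)=2|\xi|$. Otherwise the empty packing has defect $1\le2M\delta$. The first claim follows from Theorem \ref{geom}.

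Let $M$ be prime. By Theorem \ref{geom}, it suffices to show $\Omega(\sigma)\lesssim\epsilon$ for every packing, where $\epsilon=\df(A)+\sigma\bd(A)>0$. Since $\Omega\le1/2$, we may assume that $\epsilon$ is below a small constant depending only on $M$.

Apply (\ref{frob}) with $q=M$ and $k=1$. Outside a set of density at most $M^{M-1}\epsilon$, the sum $F_M$ is divisible by $M$, so its $M$ binary terms are equal. Hence
\[
\omega(M(x-x'))\le M^{M-1}\epsilon\qquad\mbox{for all }x,x'\in\X .
\]
The triangle inequality gives $\omega(jh)\le j\omega(h)$. If $\|\xi h\|\ge1/n$, the mean of $\cos2\pi\xi jh$ over $1\le j\le n$ is at most $1/2$. So (\ref{omega}) implies
\[
\mu\{\|\xi h\|\ge1/n\}\le n\,\omega(h).
\]
Use this for all $h=M(x-x')$, with $n=\lfloor c/\epsilon\rfloor$. Here $c$ depends only on $M$ and is chosen so that the exceptional sets have total mass at most $1/(16M)$. Discard two more sets of mass at most $1/(16M)$ by Lemma \ref{spec}(a) and (b). Since $\mu$ has mass at least $1/(4M)$, some $\xi$ remains, and it satisfies
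\[
\sigma|\xi|\lesssim\epsilon,\qquad |P(\xi)|^2\lesssim\epsilon,\qquad \|M\xi x\|\lesssim\epsilon\quad(x\in\X).
\]

Choose $n_x\in\{0,\ldots,M-1\}$ with $\|\xi x-n_x/M\|\lesssim\epsilon$. Then $|\sum_xe(n_x/M)|\lesssim\sqrt\epsilon$. There are finitely many such sums, so this one is zero when $\epsilon$ is small. The polynomial $1+z+\cdots+z^{M-1}$ is irreducible over $\mathbb{Q}$, so it divides $\sum_xz^{n_x}$. Comparing degrees and values at $z=1$ shows that the two are equal. The $n_x$ are thus distinct, and $\Delta(\xi)\lesssim\epsilon$.
\end{IEEEproof}

Evaluating $\Omega$ is a problem in Diophantine approximation. For $r\ge2$, call nonzero reals $\gamma_1,\ldots,\gamma_r$ \emph{Diophantine} if the ratios $\theta_i=\gamma_i/\gamma_1$ have the following property. For every $\nu>0$ there is $c>0$ such that
\begin{equation}\label{dio}
\max_{2\le i\le r}\|n\theta_i\|\ge c\,n^{-1/(r-1)-\nu}\qquad\mbox{for all integers }n\ge1 .
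\end{equation}
Almost every $r$-tuple is Diophantine, by the Borel--Cantelli lemma. So is every $r$-tuple of real algebraic numbers that are linearly independent over $\mathbb{Q}$, by Schmidt's theorem \cite{Schmidt}.

We also use the following transference theorem \cite[Ch.~V, Thm.~VI]{Cassels}. Suppose that no integer $0<n<Q$ has $\max_{i\ge2}\|n\theta_i\|<\delta$, and put $H=1+Q^{-1}\delta^{-(r-1)}$. Then for any reals $\beta_2,\ldots,\beta_r$, some integer $|n|\le HQ$ has $\max_{i\ge2}\|n\theta_i-\beta_i\|\le H\delta$.

In the rest of this section, constants and $o(1)$ terms may depend on the constellation.

\begin{lemma}\label{approx}
Let $\gamma_1,\ldots,\gamma_r$ be Diophantine, and let $\sigma\to0$.
\begin{enumerate}
\item[(a)] For any reals $\chi_1,\ldots,\chi_r$, $\ \inf_\xi[\max_i\|\xi\gamma_i-\chi_i\|+\sigma|\xi|]\le\sigma^{1/r-o(1)}$.
\item[(b)] If the $\gamma_i$ form a basis of $\Gamma$, then $\Omega(\sigma)\ge\sigma^{1/r+o(1)}$.
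\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (a), take $\xi=(n+\chi_1)/\gamma_1$, which meets the first target exactly. Apply the transference theorem with $\beta_i=\chi_i-\chi_1\theta_i$, $Q=\sigma^{-(r-1)/r}$ and $\delta=cQ^{-1/(r-1)-\nu}$. Then $H=O(Q^{(r-1)\nu})$, and both terms in (a) are $O(H\sigma^{1/r})$. Finally, $\nu$ is arbitrary.

For (b), note that $\|M\xi\gamma_i\|=O(\Delta(\xi))$. The function $\Delta$ is continuous and $\Delta(0)>0$. So if $\Delta(\xi)$ is small, $\xi$ is bounded away from zero, and the integer $n$ nearest to $M\xi\gamma_1$ is nonzero. It satisfies $|n|=O(|\xi|)$ and $\|n\theta_i\|=O(\Delta(\xi))$. By (\ref{dio}), $\Delta(\xi)\ge c'|\xi|^{-1/(r-1)-\nu}$. Adding $\sigma|\xi|$ and minimizing over $\xi$ gives (b).
\end{IEEEproof}

\begin{corollary}\label{alg}
Let $M$ be prime, and let $\X$ be a tile of rank $r$ whose points are algebraic numbers. Then $L(\sigma)=\sigma^{1/r+o(1)}$ as $\sigma\to0$.
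\end{corollary}
\begin{IEEEproof}
For $r=1$, use Theorem \ref{first}. For $r\ge2$, any basis $\gamma_1,\ldots,\gamma_r$ of $\Gamma$ is Diophantine, and the lower bound follows from Theorem \ref{prime} and Lemma \ref{approx}(b).

By Theorems \ref{limit} and \ref{prime}, there is $\xi_0$ with $\Delta(\xi_0)$ as small as we wish. Let $\chi_i$ be the multiple of $1/M$ nearest to $\xi_0\gamma_i$. For a suitable labeling, the homomorphism $\Gamma\to\mathbb{R}/\mathbb{Z}$ defined by $\gamma_i\mapsto\chi_i$ sends $x_j-x_0$ to a multiple of $1/M$ within $O(\Delta(\xi_0))$ of $j/M$, hence to $j/M$. Therefore $\Delta(\xi)=O(\max_i\|\xi\gamma_i-\chi_i\|)$ for all $\xi$. Lemma \ref{approx}(a) and Theorem \ref{prime} give the upper bound.
\end{IEEEproof}

If (\ref{dio}) holds with $\nu=0$, the same proofs remove the $o(1)$ terms. This gives $L(\sigma)=\Theta(\sqrt\sigma)$ for $\{0,1,\sqrt2\}$. The modulus of the corresponding precoder is of order $\sqrt\sigma$, far below the minimum distance. By contrast, the Tomlinson--Harashima modulus spans the whole constellation.

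\subsection{Almost Every Constellation}
Let $\X=\{0,x_1,\ldots,x_{M-1}\}$ with $M\ge3$; the case $M=2$ is covered by Theorem \ref{first}. Let $q$ be the least prime that does not divide $M$, and put
\[
\beta=\log_q(2M^{q-1}),\qquad
\alpha_M=\left\{\begin{array}{ll}1/(M-1),& M\mbox{ prime},\\ 2\beta/(M-2+2\beta),&\mbox{otherwise.}\end{array}\right.
\]
The product of the primes below $q$ divides $M$, so $q=O(\log M)$ by Chebyshev's bound. Hence $\alpha_M=O(\log^2M/M)$, and $\alpha_M=O(\log M/M)$ when $M$ is a power of two.

\begin{theorem}\label{generic}
For Lebesgue-almost every $\mathbf{x}=(x_1,\ldots,x_{M-1})$, as $\sigma\to0$,
\[
\sigma^{\alpha_M+o(1)}\le L(\sigma)\le\sigma^{1/(M-1)-o(1)} .
\]
\end{theorem}
\begin{IEEEproof}
Almost every $\mathbf{x}$ is a Diophantine basis of $\Gamma$. The upper bound follows from Theorem \ref{prime} and Lemma \ref{approx}(a) with $\chi_i=i/M$. For prime $M$, the lower bound follows from Theorem \ref{prime} and Lemma \ref{approx}(b).

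For composite $M$, we show that a frequency that is paired at many scales must be large. Restrict $\mathbf{x}$ to a cube $[-R,R]^{M-1}$. Fix $0<\nu<1/4$ and a power $b$ of $q$ with $b^\nu\ge(3M)^M$. For $K=b^n$, let $E_K$ be the set of $(\theta_1,\ldots,\theta_{M-1})\in(\mathbb{R}/\mathbb{Z})^{M-1}$ with the following property, where $\theta_0=0$. For each $k\in\{1,b,\ldots,b^{n-1}\}$, every index $0\le i<M$ has a partner $j\ne i$ with $\|k(\theta_i-\theta_j)\|\le1/b$.

Consider one of the first $n$ positions in the base-$b$ expansions of the $\theta_i$. At this position, the digits of partners at the corresponding scale differ by at most one modulo $b$. There are at most $M^M$ assignments of partners. Each defines a graph with at most $M/2$ components, and the digit of $\theta_0$ is fixed. So at most $(3M)^Mb^{M/2-1}\le b^{M/2-1+\nu}$ digit vectors can occur at this position. Thus $E_K$ is covered by $K^{M/2-1+\nu}$ cubes of side $1/K$. Its $1/K$-neighborhood $E_K'$ in the maximum norm has volume $O(K^{-M/2+\nu})$.

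Call $\mathbf{x}$ \emph{$K$-bad} if $\zeta\mathbf{x}\bmod1\in E_K$ for some real $\zeta$ with
\[
1/(8R)\le|\zeta|\le K^{M/2-1-2\nu}.
\]
Round $\zeta$ away from zero to a multiple $\zeta'$ of $1/(RK)$. Then $\zeta'\mathbf{x}\bmod1\in E_K'$. For each $\zeta'$, the set of such $\mathbf{x}$ has measure at most $(2R+1/|\zeta'|)^{M-1}\le(10R)^{M-1}$ times the volume of $E_K'$. There are $O(K^{M/2-2\nu})$ values of $\zeta'$, so the $K$-bad vectors have measure $O(K^{-\nu})$. By the Borel--Cantelli lemma, almost every $\mathbf{x}$ is $K$-bad for only finitely many $K$. Fix such an $\mathbf{x}$.

Take a packing with small $\epsilon$ in (\ref{eps}). By Lemma \ref{spec}(c), $\epsilon_k\le k^\beta\epsilon$ whenever $k$ is a power of $q$. Let $K$ be the largest power of $b$ with $K^\beta\epsilon\le c$, where $c$ is a small constant depending on $M$ and $b$. Summing Lemma \ref{spec}(d) over $k=1,b,\ldots,K/b$ shows that $M\xi\mathbf{x}\bmod1\in E_K$ outside a set of $\mu$-mass $1/(16M)$. By Lemma \ref{spec}(a) and (b), one such $\xi$ also has $|\xi|\le16M\epsilon/\sigma$ and $|P(\xi)|\le1$. The last inequality forces $|\xi|\ge1/(8R)$. For small $\epsilon$, $\mathbf{x}$ is not $K$-bad, and therefore
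\[
16M^2\epsilon/\sigma\ge M|\xi|>K^{M/2-1-2\nu}\ge c'\epsilon^{-(M/2-1-2\nu)/\beta}.
\]
Solve for $\epsilon$ and apply Theorem \ref{geom}. Letting $\nu\to0$ and $R\to\infty$ along sequences completes the proof.
\end{IEEEproof}

The exponent $1/(M-1)$ can fail for composite $M$. Let $M=8$ and $x_0=0$, and let $w_0,\ldots,w_7$ be one half of the vectors
\[
(0,0,0),\ (1,1,1),\ (a,0,1),\ (a+1,0,1),\ (1,b,0),\ (1,b+1,0),\ (0,1,c),\ (0,1,c+1).
\]
For all real $a,b,c$, any two of the $w_i$ differ by $1/2$ in some coordinate. So the cubes $[0,1/2)^3-w_i$ partition $(\mathbb{R}/\mathbb{Z})^3$; this is the familiar cube tiling with three sliding columns. Each coordinate contains a free parameter. Hence, bringing $\xi_jx_i$ within $\delta$ of the $j$th coordinate of $w_i$ modulo one, for all $i$, imposes conditions on only six independent differences of points. By Lemma \ref{approx}(a), for almost every constellation this can be done with $\delta+\sigma\sum_j|\xi_j|\le\sigma^{1/6-o(1)}$. By continuity we may take $\xi_1,\xi_2,\xi_3$ rational. The set
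\[
\{y:\ \xi_jy\bmod1\in(\delta,1/2-\delta),\ j=1,2,3\}
\]
is then a packing with defect $O(\delta)$ and at most $2\sum_j|\xi_j|$ boundary points per unit length. Theorem \ref{geom} gives $L(\sigma)\le\sigma^{1/6-o(1)}$ for almost every $8$-point constellation.

\section{Non-Causal Knowledge of the Interference}\label{nc}
The dependence on arithmetic found above is a consequence of causality. When the whole interference sequence is known in advance, only the minimum distance enters the leading term.

\begin{theorem}\label{noncausal}
For every constellation, $L_{\rm nc}(\sigma)\le2\pi^2\sigma^2/d^2$ for all $\sigma>0$, and
\[
\lim_{\sigma\to0}\frac{L_{\rm nc}(\sigma)}{\sigma^2}=\frac{2\pi^2}{d^2}.
\]
\end{theorem}
\begin{IEEEproof}
For a variable $V$ with a bounded, compactly supported density, de Bruijn's identity and the monotonicity of the Fisher information $J$ under added noise \cite{Stam} give
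\begin{equation}\label{bruijn}
\tfrac12\sigma^2J(V+N)\le h(V+N)-h(V)\le\tfrac12\sigma^2J(V).
\end{equation}

For achievability, let $V$ have density $(2/d)\cos^2(\pi y/d)$ on $|y|\le d/2$. This is the classical minimizer of Fisher information on an interval, with $J(V)=4\pi^2/d^2$. Take $X$ uniform on $\X$, with $X,V,S$ independent, and use $U=S+X-V$ in (\ref{gp}). The $M$ intervals of length $d$ centered at the constellation points do not overlap. So for every $P_S$,
\[
I(U;Y)-I(U;S)=h(U|S)-h(U|Y)\ge\log M+h(V)-h(V+N).
\]
The upper bound on $L_{\rm nc}$ follows from (\ref{bruijn}).

For the converse, condition on the value of $U$ in (\ref{conv}). This shows that $L_{\rm nc}(\sigma)$ is at least the infimum of
\[
\epsilon=\log M-h(\tilde S)+h(\tilde S+X+N)
\]
over pairs $(\tilde S,X)$ independent of $N$ in which $\tilde S$ has a bounded, compactly supported density. It suffices to consider pairs with $\epsilon=O(\sigma^2)$. Put $V=\tilde S+X$. Since $h(\tilde S)+H(X|\tilde S)=h(V)+H(X|V)$,
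\begin{equation}\label{three}
\epsilon=\big[h(V+N)-h(V)\big]+\big[\log M-H(X|V)\big]+H(X|\tilde S).
\end{equation}
Each of the three terms is nonnegative, hence at most $\epsilon$.

Let $p$ and $g^2$, with $g>0$, be the densities of $V$ and $V+N$. Let $p_x(y)=p(y)\Pr\{X=x|V=y\}$. The first term of (\ref{three}) equals $I(N;V+N)$. So by Pinsker's inequality, some translate of $p$ is within $\sqrt{2\epsilon}$ of $g^2$ in $L^1$. The second term gives $\sum_x\|p_x-p/M\|_1\le\sqrt{2\epsilon}$ in the same way. The entropy of a pmf is at least its second largest probability, so the third term gives
\[
\int\min\big(p_x(s+x),\,p_{x'}(s+x')\big)\,ds\le\epsilon\qquad(x\ne x').
\]
Take $x'=x+d$. Together, these estimates show that $m(y)=\min(g(y),g(y+d))$ satisfies $\|m\|_2^2=O(\sqrt\epsilon)$.

Fix an integer $n\ge1$. By averaging, there is a grid $y_j=y_0+jd/n$, $j\in\mathbb{Z}$, with $\sum_jm(y_j)^2\le(n/d)\|m\|_2^2$. For each $j$, mark one of $y_j$ and $y_{j+n}$ at which $g$ equals $m(y_j)$. Consecutive marked points are at most $d(1+1/n)$ apart. Let $\lambda$ interpolate $g$ linearly between the marked points. Then $\|\lambda\|_2^2\le2d\sum_jm(y_j)^2\le2n\|m\|_2^2$. Also $\|g'-\lambda'\|_2\le\|g'\|_2$, because $\lambda'$ is the mean of $g'$ between consecutive marked points. The function $g-\lambda$ vanishes at these points, so Wirtinger's inequality gives
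\[
1=\|g\|_2\le\frac{d(1+1/n)}{\pi}\|g'\|_2+\sqrt{2n}\,\|m\|_2 .
\]
Letting $\sigma\to0$ and then $n\to\infty$, we obtain $\liminf\|g'\|_2\ge\pi/d$. Finally, $J(V+N)=4\|g'\|_2^2$. So (\ref{bruijn}) and (\ref{three}) give $\epsilon\ge2\sigma^2\|g'\|_2^2\ge(2\pi^2/d^2-o(1))\sigma^2$.
\end{IEEEproof}

\section{Conclusion}\label{conclude}
Under worst-case interference known causally, finite real constellations fall into three classes at high SNR. Those that do not tile the line keep a positive gap to $\log M$, which is always below one nat. Scaled and shifted tiles of the integers have a gap asymptotic to an explicit multiple of $\sigma$. The remaining tiles, which include almost every constellation of three or more points, have a gap that vanishes more slowly. For prime $M$, modulo precoding attains the gap at every SNR to within a factor depending only on $M$. With non-causal knowledge, every constellation has a worst-case gap asymptotic to $2\pi^2\sigma^2/d^2$.

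For composite $M$, we have located the exponent of almost every constellation only to within a factor $O(\log^2M)$, and the case $M=8$ shows that it is not always $1/(M-1)$. Its exact value remains open, as does the corresponding classification for complex constellations.

\end{document}
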